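# Low discrepancy under weak dependence: when the root-n rate of the empirical process can be beaten

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a stationary sequence of uniform variables that is θ-dependent with $\theta_r=O(r^{-3/2})$ and whose empirical distribution function converges on every path at the rate $\log n/n$. No sequence, random or not, has a better rate. Conversely, uniform marginals and $\eta_r=o(r^{-3/2})$ force an error of order at least $n^{-1/2}$, with probability bounded away from zero. In dimension $d\ge2$, the critical exponent for the empirical distribution function is $1/2+1/d$ for every copula that is not purely singular. At that exponent we construct, for every copula, a sequence whose empirical copula converges at the rate $n^{-1/2-1/(2d)}\sqrt{\log n}$.

**Keywords:** Weak dependence, empirical process, discrepancy, copulas, lower bounds.

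**AMS classification:** 60F17, 60G10, 11K38, 62G30

## 1. Introduction

This paper asks whether the normalization $\sqrt n$ in the empirical central limit theorem is forced by weak dependence, in the sense of Doukhan and Louhichi [4]. Doukhan, Fermanian and Lang [3] prove that $\sqrt n(F_n-F)$ has a Gaussian limit when a covariance inequality holds with decay $r^{-a}$, $a>d+\sqrt{1+d^2}$, and they apply this to copulas. Other dependence conditions are treated by Rio [11], Dedecker and Prieur [2] and Durieu and Tusche [5]. These theorems bound the error from above. The limit covariance is a series whose terms have both signs, so it might vanish identically, and $F_n$ would then converge faster than under independence.

Much faster convergence is familiar from low discrepancy sequences [9]. Their usual randomizations never forget the past: a randomly shifted Kronecker sequence is a rotation, and the first digit of a scrambled van der Corput sequence (Owen [10]) is periodic. The closest construction we know is the online thinning of Dwivedi, Feldheim, Gurel-Gurevich and Ramdas [6]. It gives the rate $(\log n)^3/n$ in dimension one, but neither stationarity nor a dependence rate is part of that result.

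We show that stationarity, summable dependence coefficients and the optimal rate $\log n/n$ are compatible. We also find, up to a multiplicative constant, the decay of the coefficients beyond which nothing better than $n^{-1/2}$ is possible.

Section 2 gives the definitions, the example and the lower bound. Section 3 treats copulas and identifies the critical exponent in every dimension. Proofs are collected in Section 4.

## 2. Definitions and main results

### 2.1. Weak dependence

Lipschitz moduli are taken for the $\ell^1$ norm.

**Definition 1** ([3, 4]). *A sequence $(Y_i)_{i\in\mathbb Z}$ in $\mathbb R^d$ is η-dependent, with coefficients $\eta_r\to0$, if*
$$|\operatorname{cov}(f(Y_{i_1},\dots,Y_{i_u}),g(Y_{j_1},\dots,Y_{j_v}))|\le(u\operatorname{Lip}f+v\operatorname{Lip}g)\,\eta_r \tag{1}$$
*whenever $i_1\le\dots\le i_u\le j_1\le\dots\le j_v$, $j_1-i_u=r$, and $f,g$ are Lipschitz and bounded by 1. It is θ-dependent if the bound can be replaced by $v\operatorname{Lip}(g)\,\theta_r$, with $\theta_r\to0$.*

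Thus θ-dependence implies η-dependence with the same coefficients. All sequences below are strictly stationary with values in $[0,1]^d$. We write $F$ for the cdf of $Y_0$, and
$$F_n(x)=\frac1n\sum_{i=1}^n\mathbf 1\{Y_i\le x\},\qquad \Delta_n=\sup_x|F_n(x)-F(x)|.$$

### 2.2. The example

**Theorem 1.** *There are a constant $A$ and a stationary sequence $(U_i)_{i\in\mathbb Z}$ of uniform variables on $[0,1]$, θ-dependent with $\theta_r=A(1+r)^{-3/2}$, such that on every path, for all $t\in\mathbb Z$ and $n\ge1$,*
$$\sup_{0\le x\le1}\big|\#\{t<i\le t+n:\ U_i\le x\}-nx\big|\le A\log(2n). \tag{2}$$

**Remark 1.** The order of (2) is optimal. Schmidt [12] proved that every sequence in $[0,1]$ satisfies $\limsup n\Delta_n/\log n>0$.

**Remark 2.** The van der Corput sequence keeps the discrepancy of each dyadic interval bounded. This cannot be imitated here: for a stationary ergodic sequence, bounded discrepancy of $[0,x]$ makes $e^{2\pi\mathrm ix}$ an eigenvalue of the shift (Halász [7]), which excludes mixing. Our construction therefore uses different boundaries at each scale.

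### 2.3. The lower bound

Let $B(y,h)$ be the closed ball for the maximum norm, and let $s>0$. We consider the following condition on a law $\mu$ on $[0,1]^d$.

**Assumption (D$_s$).** There are $M<\infty$ and a Borel set $E\subset[0,1]^d$ with $p=\mu(E)>0$ such that $\mu(B(y,h))\le Mh^s$ for all $y\in E$ and $h>0$.

Every law with uniform marginals satisfies (D$_1$). By Lebesgue's differentiation theorem, every law with a nonzero absolutely continuous part satisfies (D$_d$).

**Theorem 2.** *Let $\mu$ satisfy (D$_s$). There is $\epsilon_0>0$, depending only on $\mu$ and $s$, with the following property. If $(Y_i)$ is stationary and η-dependent, $Y_0$ has law $\mu$, and*
$$\limsup_{r\to\infty}r^{1/2+1/s}\eta_r<\epsilon_0,$$
*then $\mathbb P(\sqrt n\,\Delta_n\ge c)\ge c$ for some $c>0$ and all large $n$.*

No limit theorem is assumed, and for $s\ge2$ the coefficients need not be summable. Taking $s=1$ shows that the dependence coefficients in Theorem 1 are optimal up to a constant factor.

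**Remark 3.** The hypothesis of [3, Theorem 1] is (1) for Lipschitz functions of indicators $\mathbf 1\{Y_i\le x\}$. It implies η-dependence with coefficients $d\eta_r$, because indices may be repeated and $Y_{i,j}=\lim_N N^{-1}\sum_{l=1}^N\mathbf 1\{Y_{i,j}>l/N\}$. Since $d+\sqrt{1+d^2}>3/2$, the Gaussian limit in that theorem is never identically zero.

## 3. Applications to copula processes

As in [3], the empirical copula is $C_n(u)=F_n(F_{n,1}^{-1}(u_1),\dots,F_{n,d}^{-1}(u_d))$, where the $F_{n,j}$ are the marginals of $F_n$.

**Theorem 3.** *Let $C$ be any copula in dimension $d\ge2$. There is a stationary sequence with cdf $C$, θ-dependent with $\theta_r=O(r^{-1/2-1/d})$, such that almost surely*
$$\|F_n-C\|_\infty+\|C_n-C\|_\infty=O\big(n^{-1/2-1/(2d)}\sqrt{\log n}\big).$$

The proof carries the sequence of Theorem 1 along a Hilbert curve. We take this device from He and Owen [8], who apply it to scrambled van der Corput points and obtain the variance $O(n^{-1-1/d})$ for indicators of regular sets under Lebesgue measure.

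Theorems 1, 2 and 3 together give the critical exponent.

**Corollary 1.** *Let $d\ge1$ and $a>0$. Let $\mu$ be a law on $[0,1]^d$ with uniform marginals and a nonzero absolutely continuous part. A stationary sequence with marginal law $\mu$, $\eta_r=O(r^{-a})$ and $\sqrt n\,\Delta_n\to0$ in probability exists if and only if*
$$a\le\frac12+\frac1d .$$
*The same holds with θ in place of η.*

**Remark 4.** Some restriction on $\mu$ is needed. For the comonotone copula, the sequence $(U_i,\dots,U_i)$ and Theorem 2 show that the critical exponent is $3/2$ in every dimension. We do not claim that the convergence rate in Theorem 3 is optimal, and our lower bound concerns $F_n$, not $C_n$.

## 4. Proofs

In Sections 4.1 and 4.3, the positive constants $A$, $c$ and those implied by $O(\cdot)$ depend at most on $d$, and may change from line to line.

### 4.1. Proof of Theorem 1

#### 4.1.1. A deterministic construction

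For $k\ge1$, let $\mathcal D_k$ be the set of odd multiples of $2^{-k}$ in $(0,1)$. Put $\mathcal D_0=\mathcal D_{-1}=\emptyset$. A *clock of level $k$*, located at $y\in\mathcal D_k$, is a function $R_y:\mathbb Z\to\mathbb Z$ such that
$$|R_y(t)-R_y(t')-y(t-t')|\le2+2^{-k-3}|t-t'|. \tag{3}$$
Fix a clock at each dyadic point of $(0,1)$, and set $R_0(t)=0$, $R_1(t)=t$.

For $k\ge0$, we use two families of closed intervals:

- a *$k$-strip* joins consecutive points of $\mathcal D_k\cup\{0,1\}$;
- a *$k$-piece* joins consecutive points of $\mathcal D_{k-1}\cup\mathcal D_k\cup\{0,1\}$.

All have length between $2^{-k}$ and $2^{1-k}$. A $k$-strip is the union of at most two $k$-pieces, and also of at most three $(k+1)$-pieces.

For a $k$-piece $P=[y,y']$, put $R_P=R_{y'}-R_y$. By (3), for $t'\le t$,
$$2^{-k-1}(t-t')-4\le R_P(t)-R_P(t')\le3\cdot2^{-k}(t-t')+4. \tag{4}$$
Hence $N_P(t)=\max_{t'\le t}R_P(t')$ satisfies $0\le N_P-R_P\le4$, and the maximum is attained in $[t-2^{k+3},t]$. Place in $P$ a row of $N_P(t)-N_P(t-1)$ *slots* with *date* $t$. We call them $k$-slots. There is exactly one $0$-slot of each date.

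Let $S=[y,y']$ be a $k$-strip. Its *entries* are the slots of its $k$-pieces, and its *exits* are the slots of its $(k+1)$-pieces. Let $N^-$ and $N^+$ be the sums of the $N_P$ over these two families of pieces. Number the entries of date $t$ from left to right by $N^-(t-1)+1,\dots,N^-(t)$. Number the exits in the same way, using $N^+$. Both numberings are bijections onto $\mathbb Z$. We *link* each entry to the exit with the same number.

We say that $S$ *uses* the clocks at the endpoints of these pieces. They are located in $S$ and have level $k-1$, $k$ or $k+1$.

In each of the two families, the $R_P$ add up to $R_{y'}-R_y$. So $N^+-N^-$ is a signed sum of at most five differences $N_P-R_P$. It is bounded by 12, and its value at $t$ depends only on clock increments during $[t-2^{k+4},t]$. By (4), linked slots therefore have dates within $A2^k$ of each other. Moreover, the exit linked to an entry of date $t$ is determined by the increments, during $[t-A2^k,t+A2^k]$, of the clocks used by $S$.

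For each $i\in\mathbb Z$, start a *token* in the $0$-slot of date $i$ and follow the links. It visits pieces $P_k(i)$ and strips $S_k(i)\supset P_k(i)\cup P_{k+1}(i)$. Consecutive strips intersect, so they converge to a point $U_i$, and
$$|U_i-u|\le2^{2-k}\quad\text{for all }u\in S_k(i). \tag{5}$$

For $y\in\mathcal D_k$, let $J_y=\{u\in[0,1]:|u-y|\le9\cdot2^{-k}\}$. At a given level these intervals have bounded overlap.

**Lemma 4.1.** *There is an absolute integer $\kappa$ such that the following hold.*

(i) *For each $k$, every $k$-slot is visited by exactly one token. The $k$-slot of token $i$ has a date within $\kappa2^k$ of $i$.*

(ii) *The route of token $i$ depends on the clocks of level $k$ only through their increments during $[i-\kappa2^k,i+\kappa2^k]$. The construction commutes with time shifts.*

(iii) *Let $y\in\mathcal D_k$, and let $\mathcal Y$ be a set of clocks of level at least $k$ located within $2^{-k}$ of $y$. Let $E_i$ be the event that token $i$ enters a strip using a clock of $\mathcal Y$. Then $E_i$ does not depend on the clocks of $\mathcal Y$. On $E_i$ we have $U_i\in J_y$. Off $E_i$, the value $U_i$ does not depend on these clocks.*

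*Proof.* Parts (i) and (ii) follow by composing the links and summing a geometric series. For (iii), changing the clocks of $\mathcal Y$ leaves the route unchanged until it first enters a strip that uses one of them. Such a strip has level at least $k-1$ and contains a point within $2^{-k}$ of $y$. Now apply (5). □

#### 4.1.2. The discrepancy bound

Fix $t$ and $n$, and consider the tokens $t<i\le t+n$. Let $n_P$ be the number of them that visit the $k$-piece $P$. By (4), only $O(1)$ slots of $P$ have a date within $\kappa2^k$ of $t$ or of $t+n$. Lemma 4.1(i) gives
$$n_P=R_P(t+n)-R_P(t)+O(1). \tag{6}$$

For $y\in\mathcal D_k$, let $n_y$ count the tokens with $S_k(i)\subset[0,y]$. Put $n_0=0$ and $n_1=n$. The condition $S_k(i)\subset[0,y]$ is equivalent to $P_k(i)\subset[0,y]$, and also to $P_{k+1}(i)\subset[0,y]$. Consequently $n_P=n_{y'}-n_y$ for every piece $P=[y,y']$. By (6), the errors
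$$e_y=n_y-R_y(t+n)+R_y(t)$$
differ by $O(1)$ at the two ends of a piece.

Each point of $\mathcal D_k$, $k\ge2$, is joined by a piece to a point of $\mathcal D_{k-1}$. The point $1/2$ is joined to $0$, and $e_0=0$. Thus $|e_y|\le Ak$ on $\mathcal D_k$.

Choose $k$ with $n<2^k\le2n$. By (3), $|n_y-ny|\le Ak$ on $\mathcal D_k$. Given $x$, let $y^-$ be the largest point of $\mathcal D_k$ below $x-2^{2-k}$, or $0$ if there is none. Let $y^+$ be the smallest point above $x+2^{2-k}$, or $1$ if there is none. By (5),
$$n_{y^-}\le\#\{t<i\le t+n:U_i\le x\}\le n_{y^+}.$$
Since $n|y^\pm-x|=O(1)$, this proves (2) for every family of clocks.

#### 4.1.3. Random clocks

For $y\in\mathcal D_k$, put $m=2^{k+3}$. Take a stationary renewal process of *marks* on $\mathbb Z$, with gaps distributed as $G$, uniform on $\{m+1,\dots,2m\}$. Define phases $\phi_t\in[0,1)$ as follows. At a mark, $\phi_t$ is a fresh uniform variable. At other times, $\phi_t=\phi_{t-1}+y$ modulo 1. Set $R_y(0)=0$ and
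$$R_y(t)-R_y(t-1)=-\lfloor\phi_t-\phi_{t-1}-y\rfloor .$$
This increment equals $y-\phi_t+\phi_{t-1}$, plus a number in $[0,1)$ when $t$ is a mark. An interval of $l$ integers contains at most $1+l/m$ marks, so (3) holds.

Choose the clocks independently. By Lemma 4.1(ii), the sequence $(U_i)$ is stationary. Taking expectations in (2), dividing by $n$ and letting $n\to\infty$ shows that $U_0$ is uniform.

Let $\alpha_t$ be the time elapsed since the last mark. Then $\zeta_y(t)=(\alpha_t,\phi_t)$ is a stationary Markov chain. Denote its kernel by $\Pi$. Its invariant law $\pi$ is the product of the weights $\mathbb P(G>\alpha)/\mathbb EG$ and Lebesgue measure.

**Lemma 4.2.** *For $r\ge8m$ and every state $z$, we have $|\Pi^r(z,\cdot)-\pi|\le Ae^{-cr/m}\pi$ as measures.*

*Proof.* Let $u(t)$ be the probability of a mark at time $t$, starting from $z$ at time $0$. For $t>6m$,
$$u(t)=\frac1m\sum_{l=m+1}^{2m}u(t-l)=\sum_lu(t-l)\,\mathbb P(G_1+G_2+G_3=l),$$
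where the $G_i$ are independent gaps. Any $m$ consecutive times contain at most one mark, so $u(t)\le1/m$. Any $2m$ consecutive times contain at least one mark. For $7m/2<l\le11m/2$, the last probability is at least $\binom{m/2}{2}m^{-3}\ge1/(16m)$. Hence $u(t)\ge1/(16m)$.

The density of $\Pi^{8m}(z,\cdot)$ with respect to $\pi$ at $(\alpha,\phi)$ is $u(8m-\alpha)\,\mathbb EG$, which lies in $[1/16,2]$. By the lower bound and Doeblin's argument, the total variation distance between $\Pi^{r-8m}(z,\cdot)$ and $\pi$ is at most $Ae^{-cr/m}$. Applying $\Pi^{8m}$ once more and using the upper bound gives the claim. □

#### 4.1.4. The dependence coefficients

The next proposition, with $d=1$ and $\Phi$ the identity, completes the proof of Theorem 1.

**Proposition 1.** *Let $\Phi:[0,1]\to[0,1]^d$ be Borel, and let $\omega_y$ be the $\ell^1$ diameter of $\Phi(J_y)$. Suppose that*
$$\sum_{y\in\mathcal D_k}\omega_y^2\le A\,2^{k(1-2/d)}\qquad(k\ge1). \tag{7}$$
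*Then $Y_i=\Phi(U_i)$ is θ-dependent with $\theta_r=O((1+r)^{-1/2-1/d})$.*

*Proof.* Let $\Gamma=g(Y_{j_1},\dots,Y_{j_v})$, with all $j_l\ge r$. The case $r=0$ follows from the boundedness of the cube, so let $r\ge1$.

For $y\in\mathcal D_k$, call $(\zeta_y(t))_{t\le\kappa2^k}$ the *past* of the clock and $(\zeta_y(t))_{t\ge r-\kappa2^k}$ its *future*. These may overlap. Let $\mathcal F$ be generated by all the pasts. By Lemma 4.1(ii), $(Y_i)_{i\le0}$ is $\mathcal F$-measurable and $\Gamma$ is a function of the futures. It suffices to prove that $H=\mathbb E(\Gamma\mid\mathcal F)$ satisfies
$$\operatorname{var}H\le A(v\operatorname{Lip}g)^2r^{-1-2/d}. \tag{8}$$

Given $\mathcal F$, the futures are independent. The conditional law $\nu_y$ of the future at $y$ depends only on the past at $y$. Let $\pi_y$ be its unconditional law. Put $\kappa'=4\kappa+128$, and call $k$ *low* if $\kappa'2^k\le r$. For low $k$, Lemma 4.2 gives
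$$|\nu_y-\pi_y|\le\beta_k\pi_y,\qquad\beta_k=Ae^{-cr2^{-k}}. \tag{9}$$
The sum of $\beta_k$ over the low levels is $O(1)$. At the other levels put $\beta_k=1$.

We first show that, for $j\ge r$ and every interval $J$,
$$\mathbb P(U_j\in J\mid\mathcal F)\le A(|J|+1/r). \tag{10}$$
Let $k\ge1$ be the largest integer with $2^{-k}\ge|J|+\kappa'/r$. If there is none, (10) is trivial. This level is low. By (5), $U_j\in J$ forces $P_k(j)$ to be one of $O(1)$ pieces. Fix such a piece $P$.

A route leading to $P$ can visit only $l$-strips within distance $2^{2-l}$ of $P$, for $l<k$. So the event $\{P_k(j)=P\}$ depends on a fixed set of clocks, with $O(1)$ at each level up to $k$ and none beyond. By (9), its conditional probability is at most $\prod_{l\le k}(1+\beta_l)^A=O(1)$ times its probability. The latter is at most $2^{3-k}$, by (5) and the uniformity of $U_j$. This proves (10).

For $y\in\mathcal D_k$, let $p_y(j)=\mathbb P(U_j\in J_y\mid\mathcal F)$. Its mean is $|J_y|$, so (10) yields
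$$\mathbb E\,p_y(j)^2\le A2^{-k}(2^{-k}+1/r). \tag{11}$$

Replace the past at $y$ by an independent copy. This changes $\nu_y$ into $\nu_y'$ and $H$ into $H^{(y)}$. Couple $\nu_y$ and $\nu_y'$ maximally, independently of the other futures. The two futures differ with probability at most $\beta_k$.

Apply Lemma 4.1(iii) to the single clock at $y$. The value $Y_j$ can change only if the two futures differ and $E_j$ occurs, and then it changes by at most $\omega_y$. The event $E_j$ depends only on the other clocks and has conditional probability at most $p_y(j)$. Therefore
$$|H-H^{(y)}|\le\operatorname{Lip}(g)\,\beta_k\,\omega_y\sum_{l=1}^vp_y(j_l).$$

The Efron–Stein inequality [1, Theorem 3.1] states that $\operatorname{var}H\le\frac12\sum_y\mathbb E(H-H^{(y)})^2$. It extends to countably many independent inputs by martingale convergence. With (7) and (11), it gives
$$\operatorname{var}H\le A(v\operatorname{Lip}g)^2\sum_{k\ge1}\beta_k^2\,2^{-2k/d}(2^{-k}+1/r).$$
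In this sum, the low levels contribute at most $A\sum_ke^{-cr2^{-k}}2^{-k(1+2/d)}=O(r^{-1-2/d})$. The other levels have $2^{-k}<\kappa'/r$ and contribute a geometric series of the same order. This proves (8). □

### 4.2. Proof of Theorem 2

A short sample cannot balance the cells of a fine grid, because most cells are empty. We show that the resulting fluctuation survives at all larger sample sizes. We use Bernstein blocks, and random coefficients on the cells in the spirit of the random sign arguments of Rio [11].

Let $L_0$ be such that $\eta_r\le\epsilon_0r^{-1/2-1/s}$ for $r\ge L_0$. We may assume equality for these $r$. For an integer $j_0$ to be chosen, put
$$K_j=4^{j+j_0},\qquad a_j=K_j^{-1/2},\qquad L_1=2K_0L_0,\qquad L_{j+1}=K_j(L_j+L_{j-1})\quad(j\ge1).$$
Define $h$ by $L_1M(2h)^s=p2^{-d-2}$. The integer $j_0$ will depend only on $p$ and $d$, and $\epsilon_0$ will be chosen afterwards.

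#### 4.2.1. A measure of fluctuation

For $z\in h\mathbb Z^d$, let $b_z(y)=\prod_{l=1}^d(1-|y_l-z_l|/h)_+$. These functions form a partition of unity. Let $\mathcal Z$ be the finite set of $z$ for which the support of $b_z$ meets $E$, and put $b=(b_z)_{z\in\mathcal Z}$. With $\|\cdot\|$ the Euclidean norm,
$$\|b\|\le1,\qquad\mathbb E\|b(Y_0)\|^2\ge p2^{-d},\qquad\|\mathbb Eb(Y_0)\|^2\le M(2h)^s. \tag{12}$$
Also $\|b(y)-b(y')\|_1\le2\|y-y'\|_1/h$.

For a finite set $I\subset\mathbb Z$, let $T_I=\sum_{i\in I}b(Y_i)$. Let $T_I^*$ be the same sum for an independent copy of the sequence. Let $w$ be uniform on $[-1,1]^{\mathcal Z}$. For $\tau\ge0$, define
$$V_w(I)=1-\big|\mathbb Ee^{\mathrm i\tau\langle w,T_I\rangle}\big|^2=\mathbb E\big(1-\cos\tau\langle w,T_I-T_I^*\rangle\big),\qquad D(I,\tau)=\big(\mathbb E_wV_w(I)\big)^{1/2}.$$
We write $l$ in place of $I=\{1,\dots,l\}$, and omit $\tau$ when it is fixed.

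The function $D$ is continuous in $\tau$ and vanishes at $0$. Since $\sqrt2D$ is the $L^2$ norm of $e^{\mathrm i\tau\langle w,T_I-T_I^*\rangle}-1$, we have, for disjoint $I,I'$ and integers $m\ge1$,
$$D(I)\le D(I\cup I')+D(I'),\qquad D(I,\tau/m)\ge D(I,\tau)/m. \tag{13}$$

For a vector $x$, we have $\mathbb E_w\cos\langle w,x\rangle=\prod_z(\sin x_z)/x_z$ and $\mathbb E_w\langle w,x\rangle^4\le\|x\|^4$. Hence the $L^1$ and $L^2$ norms in $w$ of $1-\cos\langle w,x\rangle$ both lie between $c_0(1\wedge\|x\|^2)$ and $2(1\wedge\|x\|^2)$, with $c_0>0$ absolute. By Fubini's theorem and Minkowski's inequality,
$$c_0\,\mathbb E\big(1\wedge\tau^2\|T_I-T_I^*\|^2\big)\le D(I)^2\le2\,\mathbb E\big(1\wedge\tau^2\|T_I-T_I^*\|^2\big),\qquad\mathbb E_wV_w(I)^2\le A_1D(I)^4, \tag{14}$$
where $A_1\ge1$ is absolute.

**Lemma 4.3.** *Let $L_0\le q\le L$ and $K=\lfloor n/(L+q)\rfloor\ge1$. Then*
$$D(L)\big(1-A_1KD(L)^2\big)\le\frac{D(n)}{\sqrt K}+D(q)+8\sqrt{\tau n\eta_q/h}.$$

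*Proof.* Cut $\{1,\dots,n\}$ into $K$ blocks of length $L$, each followed by a gap of length $q$, and a final remainder. Let $I'$ be the union of the gaps and $I$ its complement. Put $\varepsilon=\tau n\eta_q/h$.

The real and imaginary parts of the exponentials have Lipschitz modulus at most $2\tau/h$. By (1), splitting one interval off the characteristic function of $T_I$ or $T_{I'}$ costs at most $8\varepsilon$. The factor coming from the remainder has modulus at most 1. Thus
$$D(I)^2\ge\mathbb E_w\big[1-(1-V_w(L))^K\big]-16K\varepsilon\ge KD(L)^2\big(1-A_1KD(L)^2\big)-16K\varepsilon,$$
and similarly $D(I')^2\le KD(q)^2+16K\varepsilon$. Conclude by (13), using $\sqrt x\ge x$ on $[0,1]$. □

#### 4.2.2. The first scale

Put $x_j(\tau)=D(L_j,\tau)$, and $\varepsilon_j=\tau L_{j+1}\eta_{L_{j-1}}/h$ for $j\ge1$. Given $j_0$, we can choose $\epsilon_0$, independently of $L_0$, so that
$$\varepsilon_i\le K_j^{-8}\qquad\text{whenever }1\le i\le j\text{ and }\tau\le L_j^{-1/2}. \tag{15}$$
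Indeed $L_{i+1}\le4K_j^2L_{i-1}$. Hence, with $A'$ depending only on $j_0,s,M,p,d$,
$$\varepsilon_i\le A'\epsilon_0K_j^2\Big(\frac{L_{i-1}}{L_j}\Big)^{1/2}\Big(\frac{L_0}{L_{i-1}}\Big)^{1/s}\le A'\epsilon_0K_j^2\Big(\frac{L_0}{L_j}\Big)^{\min(1/2,1/s)}.$$
The ratio $L_j/L_0\ge4^{j(j-1)/2}$ grows faster than every power of $K_j$, which gives (15).

**Lemma 4.4.** *There are an absolute constant $A_2\ge4$ and a constant $A_3=A_3(p,d)$ such that the following holds for $j_0$ large and $\tau\le L_1^{-1/2}$. We have $x_1\ge\tau\sqrt{L_1}/A_3$. If moreover $x_1\le1/K_1$, then*
$$x_0\le A_2a_1x_1+8\sqrt{\varepsilon_1}.$$

*Proof.* Put $\psi(l)=\mathbb E(1\wedge\tau^2\|T_l\|^2)$ for $l\le L_1$. The coordinates of $b$ are nonnegative, so $\|T_l\|^2\ge\sum_{i\le l}\|b(Y_i)\|^2$. As $\tau^2l\le1$, (12) gives $\psi(l)\ge p2^{-d}\tau^2l$. By the choice of $h$,
$$2\tau^2\,\mathbb E\langle T_l,T_l^*\rangle\le2\tau^2l^2M(2h)^s\le\psi(l)/2.$$
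Expand $\|T_l-T_l^*\|^2$ and use $\langle T_l,T_l^*\rangle\ge0$. Then (14) yields
$$\tfrac12c_0\psi(l)\le D(l)^2\le4\psi(l). \tag{16}$$
This proves the first assertion.

Next take $K_0$ alternate blocks $I_i$ of length $L_0$ in $\{1,\dots,L_1\}$, and put $W_i=1\wedge\tau^2\|T_{I_i}\|^2$. Nonnegativity again gives
$$1\wedge\tau^2\|T_{L_1}\|^2\ge1\wedge\sum_iW_i\ge1-\prod_i(1-W_i).$$
Each $W_i$ has Lipschitz modulus at most $4\tau/h$. By (1),
$$1-(1-\psi(L_0))^{K_0}\le\psi(L_1)+4K_0\varepsilon_1.$$
If $x_1\le1/K_1$ and $j_0$ is large, the right side is at most $1/2$, by (15) and (16). Therefore $\psi(L_0)\le2\psi(L_1)/K_0+8\varepsilon_1$. Another use of (16) finishes the proof. □

#### 4.2.3. Passing to larger scales

Fix $j_0\ge2$ large enough for Lemma 4.4, and such that
$$A_1a_1\le1,\qquad(3+A_2)a_1\le\tfrac12,\qquad K_1\ge2A_3,\qquad\prod_{j\ge1}\lambda_j\le2,\quad\text{where }\lambda_j=\frac{1+a_j}{1-(3+A_2)a_j}.$$
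Let $\tau_j$ be the smallest $\tau$ with $x_j(\tau)=1/K_j$. We prove by induction that $\tau_j$ exists, that $\tau_1\ge\dots\ge\tau_j$, and that
$$K_j\tau_j\sqrt{L_j}\le A_3\prod_{i<j}\lambda_i\le2A_3. \tag{17}$$
Lemma 4.4 gives this for $j=1$.

Assume it up to $j$, and let $\tau\le\tau_j$. Then $\tau\le L_j^{-1/2}$, and $x_i\le1/K_i$ for $1\le i\le j$. Lemma 4.3 and (15) give
$$(1-a_i)x_i\le a_ix_{i+1}+x_{i-1}+8K_j^{-4}\qquad(1\le i\le j). \tag{18}$$

Suppose that $x_{i-1}\le A_2a_ix_i+\delta_i$. Then (18) implies $x_i\le4a_{i+1}x_{i+1}+\delta_{i+1}$, with $\delta_{i+1}=2\delta_i+16K_j^{-4}$. Lemma 4.4 starts this recursion with $\delta_1=8K_j^{-4}$. As $\delta_j\le12\cdot2^jK_j^{-4}\le K_j^{-3}$, we obtain
$$x_{j-1}\le A_2a_jx_j+K_j^{-3}\qquad(\tau\le\tau_j). \tag{19}$$

Insert (19) in (18), with $i=j$ and $\tau=\tau_j$, where $x_j=a_j^2$. This gives $x_{j+1}(\tau_j)\ge a_j(1-(2+A_2)a_j)$. Hence
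$$m:=\lfloor K_{j+1}x_{j+1}(\tau_j)\rfloor\ge\frac4{a_j}\big(1-(3+A_2)a_j\big)\ge1.$$
By (13), $x_{j+1}(\tau_j/m)\ge1/K_{j+1}$. So $\tau_{j+1}$ exists and is at most $\tau_j/m$. Since $K_{j+1}=4K_j$ and $\sqrt{L_{j+1}/L_j}\le(1+a_j)/a_j$, inequality (17) follows for $j+1$.

#### 4.2.4. Conclusion

For large $n$, choose $j$ with $K_j^2L_j\le n<K_{j+1}^2L_{j+1}$, and put $K=\lfloor n/(L_j+L_{j-1})\rfloor$. Then
$$K_j^2/2\le K\le16K_j^3,\qquad KL_j\ge n/4.$$
Let $\gamma=(2A_1)^{-1/2}$ and $m=\lfloor\sqrt K/(\gamma K_j)\rfloor\ge1$. By (13) and continuity, there is $\tau\le\tau_j/m$ with $x_j(\tau)=\gamma/\sqrt K$. By (17), $\tau\le8A_3/\sqrt n$.

Apply Lemma 4.3 with $L=L_j$ and $q=L_{j-1}$. By (15), $\tau n\eta_q/h\le16K_j^{-6}$. With (19), we get for large $n$
$$D(n,\tau)\ge\gamma\big(\tfrac12-A_2a_j\big)-33\sqrt K\,K_j^{-3}\ge\gamma/3.$$

Finally, each $b_z(y)$ is the integral of $\mathbf 1\{y\le x\}$ against a signed measure in $x$ of total variation $2^d$. Thus $|\langle w,T_n-\mathbb ET_n\rangle|\le2^d|\mathcal Z|\,n\Delta_n$. Since $V_w(n)$ is the variance of $e^{\mathrm i\tau\langle w,T_n\rangle}$,
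$$\gamma^2/9\le\mathbb E\min\big(4,\ (2^{d+3}A_3|\mathcal Z|)^2\,n\Delta_n^2\big).$$
The set $\mathcal Z$ does not depend on $n$, so the theorem follows. □

### 4.3. Proof of Theorem 3

The Hilbert curve $\mathsf H:[0,1]\to[0,1]^d$ is Hölder continuous with exponent $1/d$. It maps the closed dyadic intervals of length $2^{-dl}$ onto the closed dyadic cubes of side $2^{-l}$, one interval for each cube [8, Section 2].

Let $Y$ have cdf $C$. Let $Q:[0,1]\to[0,1]$ be the quantile function of the random variable $\min\mathsf H^{-1}(Y)$, with $Q(0)=0$. Put $\Phi=\mathsf H\circ Q$. Then $Y_i=\Phi(U_i)$ is stationary with cdf $C$.

We have $\omega_y^d\le A(Q(\max J_y)-Q(\min J_y))$, so $\sum_{y\in\mathcal D_k}\omega_y^d\le A$. Hölder's inequality gives (7), and Proposition 1 gives the dependence rate.

Fix $x\in[0,1]^d$ and put $\chi(u)=\mathbf 1\{\Phi(u)\le x\}$. Call $y$ *active* if $\chi$ is not constant on $J_y$.

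**Lemma 4.5.** *At most $A2^{k(1-1/d)}$ points of $\mathcal D_k$ are active.*

*Proof.* Let $l=\lceil k/d\rceil$. Consider the dyadic cubes of side $2^{-l}$ that meet one of the hyperplanes $\{z_j=x_j\}$. There are $O(2^{l(d-1)})$ of them. Their union has $C$-measure $O(2^{-l})$, because the marginals are uniform.

To such a cube, with parameter interval $[a,b]$, attach the interval $[\operatorname{Leb}\{Q<a\},\operatorname{Leb}\{Q\le b\}]$. The attached intervals have total length $O(2^{-l})$.

If $u<u'$ and $\chi(u)\ne\chi(u')$, the arc $\mathsf H([Q(u),Q(u')])$ meets one of the hyperplanes. Then $Q(u)\le b$ and $Q(u')\ge a$ for one of these cubes, so $[u,u']$ meets its attached interval. An interval $I$ meets $O(1+2^k|I|)$ of the $J_y$, $y\in\mathcal D_k$. The number of active points is therefore $O(2^{l(d-1)}+2^{k-l})$. □

Let $n<2^{k_n}\le2n$. We regard $Z=\sum_{i=1}^n\chi(U_i)$ as a function of finitely many independent inputs:

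- for $y\in\mathcal D_k$ with $k<k_n$, the clock at $y$;
- for $y\in\mathcal D_{k_n}$, all clocks of level at least $k_n$ located in $(y-2^{-k_n},y+2^{-k_n})$.

By Lemma 4.1(iii), the input $y$ can affect only the part
$$Z_y=\sum_{i=1}^n\chi(U_i)\mathbf 1\{U_i\in J_y\}$$
of the sum, and it has no effect unless $y$ is active. We check that its effect is $O(1)$.

If $y\in\mathcal D_{k_n}$, the tokens counted in $Z_y$ visit $k_n$-slots in $O(1)$ pieces, with dates in an interval of length $O(2^{k_n})$. By (4), $Z_y=O(1)$.

If $y\in\mathcal D_k$ with $k<k_n$, give each $(k+2)$-slot the value $U_i$ of the token that visits it. Neither these slots nor their values depend on the clock at $y$. Those with a value in $J_y$ lie in $O(1)$ pieces. By Lemma 4.1(i) and (4), $Z_y$ differs by $O(1)$ from the sum of $\chi$ over the values of the $(k+2)$-slots with date in $[1,n]$ and value in $J_y$. That sum does not depend on the clock at $y$.

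By Lemma 4.5, the squares of the maximal effects add up to $\sigma^2\le An^{1-1/d}$. McDiarmid's inequality [1, Theorem 6.2] gives
$$\mathbb P\big(|Z-nC(x)|>\lambda\big)\le2\exp\big(-c\lambda^2n^{-1+1/d}\big).$$
Take $\lambda=A(n^{1-1/d}\log n)^{1/2}$ with $A$ large, and sum over $x\in\{0,1/n,\dots,1\}^d$. By monotonicity and the uniform marginals, passing from this grid to the whole cube adds at most $d/n$ to the error. The Borel–Cantelli lemma gives the stated bound on $\Delta_n$.

Finally, $|F_{n,j}^{-1}(u)-u|\le\Delta_n$ for $0<u\le1$, and $C$ is 1-Lipschitz. Hence $\|C_n-C\|_\infty\le(d+1)\Delta_n$. □

## References

1. Boucheron, S., Lugosi, G. and Massart, P.: *Concentration Inequalities*, Oxford University Press, 2013.
2. Dedecker, J. and Prieur, C.: An empirical central limit theorem for dependent sequences, *Stoch. Proc. Appl.* **117**, 121–142, 2007.
3. Doukhan, P., Fermanian, J.-D. and Lang, G.: An empirical central limit theorem with applications to copulas under weak dependence, *Stat. Inference Stoch. Process.* **12**, 65–87, 2009.
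4. Doukhan, P. and Louhichi, S.: A new weak dependence condition and applications to moment inequalities, *Stoch. Proc. Appl.* **84**, 313–342, 1999.
5. Durieu, O. and Tusche, M.: An empirical process central limit theorem for multidimensional dependent data, *J. Theoret. Probab.* **27**, 249–277, 2014.
6. Dwivedi, R., Feldheim, O. N., Gurel-Gurevich, O. and Ramdas, A.: The power of online thinning in reducing discrepancy, *Probab. Theory Related Fields* **174**, 103–131, 2019.
7. Halász, G.: Remarks on the remainder in Birkhoff's ergodic theorem, *Acta Math. Acad. Sci. Hungar.* **28**, 389–395, 1976.
8. He, Z. and Owen, A. B.: Extensible grids: uniform sampling on a space-filling curve, *J. R. Stat. Soc. B* **78**, 917–931, 2016; arXiv:1406.4549.
9. Kuipers, L. and Niederreiter, H.: *Uniform Distribution of Sequences*, Wiley, New York, 1974.
10. Owen, A. B.: Randomly permuted $(t,m,s)$-nets and $(t,s)$-sequences, in *Monte Carlo and Quasi-Monte Carlo Methods in Scientific Computing*, Springer, 299–317, 1995.
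11. Rio, E.: *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer, Berlin, 2000.
12. Schmidt, W. M.: Irregularities of distribution VII, *Acta Arith.* **21**, 45–50, 1972.
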